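# Exact minimax risk for curves with unknown jumps in Gaussian spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression model with $n$ equally spaced design points and Gaussian errors of known variance $\sigma^2$, the minimax risk for splines with $k=o(n)$ free knots is determined up to a factor $1+o(1)$, for every fixed order and every degree of smoothness at the knots. Under summed squared error it is $2\sigma^2\lfloor k/q\rfloor\log(n/k)$ for $k\ge q$ and $2\sigma^2k\log\log n$ for $1\le k<q$. Here $q$ is the least number of knots of a nonzero compactly supported spline, so that $q=2$ for jumps. The proof rests on an oracle inequality for a polynomial-time estimator. It replaces the usual logarithmic price per knot by a measure of how tightly the knots cluster, plus $O\{(\log\log n)^2\}$ per knot. For a Sobolev function of integer order with $k$ arbitrary jumps, the minimax risk is asymptotically Pinsker's risk plus $\sigma^2k\log(n/k)$. When $k\to\infty$ and $k=n^{o(1)}$, least squares step functions have asymptotically at least twice the minimax risk, however their number of jumps is chosen.

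**Keywords:** B spline; free knots; jump points; minimax risk; oracle inequality; Pinsker's constant

**AMS Subject Classification:** 62G08; 62C20; 62G20

## 1. Introduction

A smoother that overlooks a jump blurs it, while a smoother that searches for jumps may fit noise. A basic question of jump regression is how much accuracy must be lost because the jumps are unknown. We study it in the model

$$Y_i=m(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the design and the errors satisfy Assumptions (A1) and (A2) in Section 2. The function $m$ may have jumps in its values or in its derivatives. Their number may grow with $n$, and no lower bound is placed on their sizes or on the distances between them.

For the detection of jumps, see Müller (1992) and Joo and Qiu (2009). For jump-preserving estimators, see Koo (1997) and Gijbels, Lambert, and Qiu (2007), and for a survey, Qiu (2005). Ma and Yang (2011) test for jumps with splines on equally spaced knots and leave jump-preserving spline estimation for further research. We ask for the best accuracy that such an estimator can have.

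Rates of convergence are well understood. Penalised least squares with free knots is analysed in Birgé and Massart (2001) and Boysen et al. (2009). Minimax rates are given by Gao, Han, and Zhang (2020) for step functions and by Shen, Han, and Han (2022) for splines of every order. The latter paper, which is the closest to ours, shows that the rate passes from an iterated logarithm to $k\log(n/k)$ once the knots can carry a compactly supported spline. These results leave the constants undetermined. Oudshoorn (1998) shows that finitely many jumps do not change Pinsker's constant, in a setting where their cost is too small to appear.

For vectors with $k$ nonzero entries, the exact risk $2\sigma^2k\log(n/k)$ goes back to Donoho et al. (1992), and penalised least squares attains it (Wu and Zhou 2013). We know of no counterpart for jumps, even for step functions. We obtain one, and it differs from the sparse case in two ways. The logarithmic price is paid for tight clusters of knots, and not for individual knots. Moreover, least squares with a selected number of jumps does not attain the minimax risk.

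Our estimator corrects a least squares pilot by a mixture over dyadic trees. Several of its ingredients are known:

- the splitting of a Gaussian sample (Nemirovski 2000);
- polynomial wavelets (Alpert 1993) and random shifts (Coifman and Donoho 1995);
- Markov tree priors (Crouse, Nowak, and Baraniuk 1998);
- progressive mixing (Yang and Barron 1999; Catoni 2004).

Charging short segments more than long ones is familiar from change-point detection (Dümbgen and Spokoiny 2001; Verzelen et al. 2023). The new step is Lemma A4. It shows that locating the error of the pilot costs, to first order, one bit per dyadic level for each cluster of knots that can carry a B spline.

Section 2 contains the theorems, Section 3 defines the estimator and Section 4 gives examples. The proofs are in the Appendices.

## 2. Main results

Write $\|g\|^2=\sum_{i=1}^n g(x_i)^2$, which is $n$ times the squared empirical norm. The minimax risk of a class $\mathcal F$ is

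$$R_n(\mathcal F)=\inf_{\hat m}\sup_{m\in\mathcal F}E\|\hat m-m\|^2 .$$

We write $a_n\sim b_n$ when $a_n/b_n\to1$.

A spline of order $p$ has knots $0<t_1<\dots<t_k<1$ with multiplicities $r_1,\dots,r_k\in\{1,\dots,p\}$. It is left continuous and is a polynomial of degree less than $p$ between knots. Its derivatives of order less than $p-r_j$ are continuous at $t_j$. Thus $r_j=p$ allows a jump and $r_j=p-1$ allows a kink. Denote by $\mathcal G(p,r,k)$ the splines of order $p$ with at most $k$ knots, each of multiplicity $r$, and put

$$q=\lfloor p/r\rfloor+1 .$$

The following assumptions are used.

(A1) The design points are $x_i=i/n$.

(A2) The errors $\varepsilon_i$ are independent $N(0,1)$, and $\sigma>0$ is fixed and known.

(A3) The integers $1\le r\le p$ are fixed, and $1\le k=k_n=o(n)$.

Assumption (A1) is relaxed in Proposition 2.6. Normality in Assumption (A2) is used in both the upper and the lower bounds. The condition $k=o(n)$ in Assumption (A3) is needed for the risk per observation to tend to zero.

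**THEOREM 2.1** *Under Assumptions (A1)–(A3),*

$$R_n\{\mathcal G(p,r,k)\}\sim\begin{cases}2\sigma^2\lfloor k/q\rfloor\log(n/k),&k\ge q,\\[2pt] 2\sigma^2k\log\log n,&k<q.\end{cases} \tag{2}$$

Most knot configurations are much easier than the worst one. To quantify this, fix a spline $g$ together with its order, knots and multiplicities. For $s>0$, a *cluster at scale $s$* is a maximal run of knots whose consecutive gaps are at most $s$. A cluster is *heavy* if its total multiplicity exceeds the order of $g$. Let $\nu_g(s)$ be the number of heavy clusters at scale $s$, and define

$$V(g)=\int_{1/n}^1\nu_g(s)\,\frac{ds}{s}. \tag{3}$$

For $g\in\mathcal G(p,r,k)$ and $b=\lfloor k/q\rfloor$, one has $\nu_g(s)\le\min(b,2/s)$ for $s\le1$. A single knot is never heavy. Hence $V(g)=0$ if $b=0$, and otherwise

$$V(g)\le b\log_+\{1/(b\Delta)\}+2b, \tag{4}$$

where $\Delta$ is the larger of $1/n$ and the smallest gap between knots. Finally, let $\varphi(k)=k\log(en/k)$, with $\varphi(0)=0$.

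**THEOREM 2.2** *Under Assumptions (A1) and (A2), let $n\ge p$ and $n^{-1/2}\le\delta\le1/4$. The estimator $\hat m_\delta$ of Section 3 uses only the data, $p$, $\sigma$ and $\delta$. For every function $m$ and every spline $g$ of order at most $p$ with $k<n$ knots of any multiplicities,*

$$E\|\hat m_\delta-m\|^2\le p\sigma^2+(1+C\delta)\{\|m-g\|^2+2\sigma^2V(g)\}+C\sigma^2\{k\log^2(1/\delta)+\delta\varphi(k+1)\}, \tag{5}$$

*where $C$ depends only on $p$.*

For large $n$, put $\hat m=\hat m_{1/\log n}$ and write $k(g)$ for the number of knots of $g$. Then (5) gives

$$E\|\hat m-m\|^2\le\Big(1+\frac C{\log n}\Big)\inf_g\Big[\|m-g\|^2+2\sigma^2V(g)+C\sigma^2\{k(g)+1\}(\log\log n)^2\Big]. \tag{6}$$

By (4), this one estimator attains (2) for every order up to $p$, every $r$, and every $k\ge q$ with $\log(n/k)/(\log\log n)^2\to\infty$. The second case of (2) shows that a remainder of order $\log\log n$ is unavoidable. We do not claim that its square is needed. The term $2\sigma^2V(g)$ is exact in the following sense.

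**COROLLARY 2.3** *Under Assumptions (A1)–(A3), let $v=v_n$ satisfy $k(\log\log n)^2=o(v)$ and $0<v\le\lfloor k/q\rfloor\log(n/k)$. Then*

$$R_n[\{g\in\mathcal G(p,r,k):V(g)\le v\}]\sim2\sigma^2v,$$

*and $\hat m$ attains this risk asymptotically.*

We next consider a smooth curve with jumps. For fixed $L>0$, let $\mathcal W$ be the Sobolev ball of functions with $\int_0^1\{m_0^{(p)}\}^2\le L^2$. Without jumps, $R_n(\mathcal W)\sim R_n^0$ (Pinsker 1980; Nussbaum 1985; Speckman 1985), where

$$R_n^0=\sigma^2\Big\{\frac{(2p+1)nL^2}{\sigma^2}\Big\}^{1/(2p+1)}\Big\{\frac p{\pi(p+1)}\Big\}^{2p/(2p+1)} .$$

The class $\mathcal W+\mathcal G(1,1,k)$ consists of smooth functions plus step functions, the form assumed by Ma and Yang (2011). The larger class $\mathcal W+\mathcal G(p,p,k)$ lets the derivatives jump as well.

**THEOREM 2.4** *Under Assumptions (A1)–(A3),*

$$R_n\{\mathcal W+\mathcal G(1,1,k)\}\sim R_n\{\mathcal W+\mathcal G(p,p,k)\}\sim R_n^0+\sigma^2k\log(n/k).$$

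Thus Pinsker's constant survives $k$ unknown jumps if and only if $k=o(n^{1/(2p+1)}/\log n)$.

For the next result, let $\hat g_j$ be a least squares step function with at most $j$ jumps.

**THEOREM 2.5** *Under Assumptions (A1) and (A2), let $k\to\infty$ and $\log k=o(\log n)$. For every $\eta>0$ there are $m_n\in\mathcal G(1,1,k)$ such that, when $m=m_n$,*

$$P\Big\{\min_{0\le j<n}\|\hat g_j-m_n\|^2\ge(2-\eta)\sigma^2k\log n\Big\}\to1 .$$

In this range the minimax risk is asymptotic to $\sigma^2k\log n$. Every rule for choosing $j$ therefore loses a factor of at least two. This includes BIC, cross-validation and even a rule that knows $m$.

**PROPOSITION 2.6** *Let the design be an ordered i.i.d. sample, independent of the errors, from a density on $[0,1]$ that is bounded away from zero and infinity. Assume (A2). On a set of designs of probability tending to one, the following hold for the conditional risk.*

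*(i) Inequality (5) holds for $n^{-1/2}\le\delta\le1/\log n$, with $C$ depending also on the density bounds.*

*(ii) Under Assumption (A3), formula (2) holds if $k\ge q$ and $\log(n/k)/(\log\log n)^2\to\infty$.*

## 3. Implementation

Rescale the axis so that the design points are $1,\dots,n$. The estimator uses standard normal vectors $Z,Z',Z''$ and uniform variables $U,\Gamma$, all independent of each other and of the data. Averaging over them gives a nonrandomised estimator whose risk is no larger.

*Step 1: splitting.* Put $Y'=Y+\sigma Z/\delta$ and $Y''=Y-\sigma\delta Z$. These vectors are independent with mean $m$. Their noise variances are $\sigma_1^2=\sigma^2(1+\delta^{-2})$ and $\sigma_2^2=\sigma^2(1+\delta^2)$.

*Step 2: pilot.* Let $\tilde m$ minimise

$$\|Y'-u\|^2+(8p+37)\sigma_1^2\varphi\{k(u)\}$$

over piecewise polynomials $u$ of degree less than $p$ with $k(u)$ breakpoints in $\{1,\dots,n-1\}$. Write $\tilde k=k(\tilde m)$. The breakpoints of $\tilde m$, together with $0$ and $n$, are called *anchors*.

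*Step 3: tree.* Let $2^{J-1}<n\le2^J$ and let $U$ be uniform on $[0,2^J)$. Halve the root interval $(-U,2^{J+1}-U]$ repeatedly, down to length one. The resulting intervals are called *cells*, and a cell of length $2^j$ has *height* $j$. Vectors on $\{1,\dots,n\}$ are extended by zero to all integers in the root.

Let $\mathcal P_I$ be the space of vectors that are polynomial of degree less than $p$ on $I$ and zero elsewhere. If $I$ has children $I'$ and $I''$, put

$$W_I=(\mathcal P_{I'}\oplus\mathcal P_{I''})\ominus\mathcal P_I,$$

and put $W_I=\{0\}$ at height zero. These spaces are orthogonal and have dimension at most $p$. Together with $\mathcal P_{\rm root}$ they span all vectors. Write $h_I$ for the projection of $h$ on $W_I$, and $h_S=\sum_{I\in S}h_I$ for a set $S$ of cells.

Let $cI$ be the closed interval concentric with $I$ and $c$ times as long. A cell is *anchored* if $5I$ contains an anchor. The anchored cells form a subtree $T_0$ containing the root.

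*Step 4: prior.* Grow a random tree $T\supset T_0$ by independent choices.

- Each non-anchored child of an anchored cell joins with probability $\delta$.
- Each non-anchored member of positive height adds only its left child, only its right child, both children or neither. The respective probabilities are $\frac12-\delta$, $\frac12-\delta$, $\delta$ and $\delta$.

Each member of $T$ is then declared *active* with probability $\delta$. Given the active set $S$, let $\theta$ be centred normal on $\bigoplus_{I\in S}W_I$, with variance $\tau^2=\delta^{-3}$ in each direction. Denote the law of $\theta$ by $\Pi$.

*Step 5: correction.* Let $Q$ be the projection on the vectors supported by $\{1,\dots,n\}$ that are orthogonal to all polynomials of degree less than $p$. Put

$$\rho=Q(Y''-\tilde m)+\sigma_2(\mathrm{Id}-Q)Z' .$$

Given $Y'$ and $U$, its law is $N\{Q(m-\tilde m),\sigma_2^2\mathrm{Id}\}$. With $\Gamma$ uniform on $(0,1)$, define

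$$F(\gamma,y)=\int e^{\langle\theta,y\rangle-\gamma\|\theta\|^2/2}\,\Pi(d\theta),\qquad y_\gamma=\frac{\gamma\rho}{\sigma_2}+\sqrt{\gamma(1-\gamma)}\,Z'',\qquad \hat\theta=\sigma_2\nabla_y\log F(\Gamma,y_\Gamma). \tag{7}$$

The estimator is

$$\hat m_\delta=(\mathrm{Id}-Q)Y+Q(\tilde m+\hat\theta).$$

For fixed $p$, Step 2 takes $O(n^3)$ operations by dynamic programming. Step 5 takes $O(n)$ operations. To see this, put

$$w_I=1-\delta+\delta(1+\gamma\tau^2)^{-\dim W_I/2}\exp\Big\{\frac{\tau^2\|y_I\|^2}{2(1+\gamma\tau^2)}\Big\}.$$

Let $z_I=1$ at height zero. For a higher non-anchored cell, let

$$z_I=w_I\{\delta+(\tfrac12-\delta)(z_{I'}+z_{I''})+\delta z_{I'}z_{I''}\}.$$

For a higher anchored cell, let $z_I$ be $w_I$ times one factor for each child $I'$. The factor is $z_{I'}$ if the child is anchored and $1-\delta+\delta z_{I'}$ otherwise. Then $F(\gamma,y)=z_{\rm root}$, and one backward pass gives its gradient.

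The numerical constants above were chosen for the proofs and have not been tuned for small samples.

## 4. Examples

### 4.1. Jumps, kinks and smooth knots

Table 1 lists special cases of Theorem 2.1. When $k$ is large, a jump costs half as much as a nonzero entry of a sparse vector, whatever the degree of the pieces. A single jump costs $2\sigma^2\log\log n$, whereas two or three jumps cost $2\sigma^2\log n$.

Table 1. Asymptotic minimax risk for $q\le k=o(n)$, in units of $\sigma^2\log(n/k)$.

| Class | $(p,r)$ | $q$ | Risk |
|---|---|---|---|
| Step functions | $(1,1)$ | 2 | $2\lfloor k/2\rfloor$ |
| Polynomial pieces with jumps | $(p,p)$ | 2 | $2\lfloor k/2\rfloor$ |
| Continuous broken lines | $(2,1)$ | 3 | $2\lfloor k/3\rfloor$ |
| $C^1$ cubic splines | $(4,2)$ | 3 | $2\lfloor k/3\rfloor$ |
| $C^2$ cubic splines | $(4,1)$ | 5 | $2\lfloor k/5\rfloor$ |

### 4.2. Separated jumps

Suppose that the $k$ jumps of a piecewise polynomial are at least $c/k$ apart, for fixed $c>0$. By (4) and (6), the risk of $\hat m$ is $O\{k(\log\log n)^2\}$, uniformly over the jump sizes.

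Suppose instead that $k\ge2$ is fixed and the jumps are at least $n^{-a}$ apart, with $0<a<1$. By (4), (6) and Lemma B2, the minimax risk is asymptotic to $2a\sigma^2\lfloor k/2\rfloor\log n$. The estimator $\hat m$ attains it without knowing $a$ or $k$.

## Appendix 1

### A.1. Preliminaries

In both Appendices we take $\sigma=1$ and use the scale of Section 3, on which $V(g)=\int_1^n\nu_g(s)\,ds/s$. Unless stated otherwise, $C$ denotes constants depending only on $p$. A *block* is a set $B$ of consecutive integers, and $|B|$ is its size. For any set $H$, $\|h\|_H^2$ is the sum of $h^2$ over the integers in $H$.

A polynomial $P$ of degree less than $p$ satisfies

$$\max_BP^2\le C|B|^{-1}\|P\|_B^2,\qquad \sup_HP^2\le C_\kappa|B|^{-1}\|P\|_B^2 . \tag{8}$$

The first bound holds for every block. The second holds if $|B|\ge p$ and $H\supset B$ is an interval of length at most $\kappa|B|$. For $|B|\ge2p$, both follow by cutting $B$ into $2p$ nearly equal runs, choosing in every second run the point where $|P|$ is least, and interpolating at these points. For $p\le|B|<2p$, interpolate at any $p$ points. For $|B|<p$ the first bound is trivial.

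The first lemma is the progressive mixture bound. The identity in its proof is known (George, Liang, and Xu 2006; Verdú 2010).

**LEMMA A1** *Let $\rho$ have law $N(h,s^2\mathrm{Id})$. Let $\Pi=\sum_a\pi_aN(\theta_a/s,\tau^2P_a)$ be a finite mixture, where $\tau\ge1$ and $P_a$ is an orthogonal projection of rank $d_a\ge0$. Define $\hat\theta$ by (7) with $s$ in place of $\sigma_2$. For every $a$ and every $v$ in the range of $P_a$,*

$$E\|\hat\theta-h\|^2\le\|h-\theta_a-v\|^2+\tau^{-2}\|v\|^2+s^2\{2\log(1/\pi_a)+d_a(1+\log\tau^2)\}.$$

*Proof* By scaling, take $s=1$. Then $y_\gamma$ has law $N(\gamma h,\gamma\mathrm{Id})$. The function $F$ solves the backward heat equation, so $f=\log F$ satisfies $\partial_\gamma f+\frac12\Delta f=-\frac12\|\nabla f\|^2$. Its derivatives grow at most polynomially, and therefore

$$\frac d{d\gamma}Ef(\gamma,y_\gamma)=E\big\{\langle h,\nabla f\rangle-\tfrac12\|\nabla f\|^2\big\}=\tfrac12\|h\|^2-\tfrac12E\|\nabla f-h\|^2 .$$

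Since $f(0,0)=0$, integration over $\gamma$ gives $E\|\hat\theta-h\|^2=\|h\|^2-2Ef(1,\rho)$.

Let $\mu=N(\theta_a+v,P_a)$, and let $\mathcal K$ be its Kullback–Leibler divergence from $N(\theta_a,\tau^2P_a)$. Keeping one component of $\Pi$ and applying Jensen's inequality gives

$$f(1,\rho)\ge\log\pi_a+\int\{\langle\theta,\rho\rangle-\tfrac12\|\theta\|^2\}\,d\mu-\mathcal K .$$

The risk is thus at most $\|h-\theta_a-v\|^2+d_a+2\log(1/\pi_a)+2\mathcal K$. Finally,

$$2\mathcal K=d_a(\log\tau^2+\tau^{-2}-1)+\tau^{-2}\|v\|^2. \qquad\blacksquare$$

The next lemma follows the standard argument of Birgé and Massart (2001).

**LEMMA A2** *For $g$ and $k$ as in Theorem 2.2, put $e_g=\|m-g\|^2$. Then*

$$E\|Q(g-\tilde m)\|^2\le C\{e_g+\delta^{-2}\varphi(k+1)\},$$

$$E\varphi(\tilde k+1)\le C\{\varphi(k+1)+\delta^2e_g\},\qquad E\tilde k\le C(k+\delta^2e_g+n^{-1}).$$

*Proof* For a set $t'$ of $k'$ breakpoints, take the piecewise polynomials that may break at $t'$ and at the knots of $g$, and apply $Q$. The resulting space has dimension at most $p(k+k')$. Let $\chi^2(t')$ be the squared norm of the projection of $(Y'-m)/\sigma_1$ on it, and put

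$$\xi=\max_{t'}\{\chi^2(t')-2p(k+k')-9\varphi(k')\}_+ .$$

We use the bound $P(\chi_d^2>2d+3x)\le e^{-x}$ (Laurent and Massart 2000). There are at most $e^{\varphi(k')}$ sets of size $k'$, so

$$E\xi\le pk+3\sum_{k'=1}^{n-1}e^{-2\varphi(k')}\le pk+n^{-1}.$$

On the design, $g$ coincides with a competitor in Step 2 having at most $k$ breakpoints. Every model there contains the global polynomials. Comparing $\tilde m$ with $g$ and using $2xy\le x^2/4+4y^2$ gives

$$\|Q(\tilde m-m)\|^2+(8p+37)\sigma_1^2\{\varphi(\tilde k)-\varphi(k)\}\le e_g+\tfrac14\|Q(\tilde m-g)\|^2+4\sigma_1^2\chi^2(\tilde t),$$

where $\tilde t$ is the set of pilot breakpoints. Since $k'\le\varphi(k')$, it follows that

$$\tfrac12\|Q(\tilde m-m)\|^2+\sigma_1^2\varphi(\tilde k)\le\tfrac32e_g+C\sigma_1^2\varphi(k)+4\sigma_1^2\xi .$$

This proves the first two claims, because $\varphi(\tilde k+1)\le\varphi(\tilde k)+\varphi(1)$.

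It also shows that either $\tilde k\le\varphi(\tilde k)\le C(\delta^2e_g+\xi)$ or $\varphi(\tilde k)\le C\varphi(k)$. In the second case $k=0$ forces $\tilde k=0$. If $k\ge1$ and $x=\tilde k/k>1$, the second case gives $x\le C(1+\log x)$, so $x$ is bounded. The third claim follows. ■

### A.2. Approximation on the tree

Knots whose total multiplicity does not exceed the order cannot produce a spike, however close they are.

**LEMMA A3** *Let $g$ have order $p'\le p$. Let $H$ be a cell with $3H\subset(0,n)$ such that the knots in $3H$ have total multiplicity at most $p'$. For every polynomial $P$ of degree less than $p$ and every integer $i\in H$,*

$$\{g(i)-P(i)\}^2\le C|H|^{-1}\|g-P\|_{3H}^2 .$$

*Proof* The claim is trivial if $|H|<(p+1)^2$. Otherwise, the two outer thirds of $3H$ contain knot-free open intervals $B_-$ and $B_+$ of length at least $|H|/(p+1)$. Let $g_-$ and $g_+$ be the polynomial pieces of $g$ on them. Put $\omega=|H|^{-1/2}\|g-P\|_{3H}$. By (8), $|g_\pm-P|\le C\omega$ on $3H$. By Markov's inequality, the $l$th derivative of $g_+-g_-$ is bounded there by $C\omega|H|^{-l}$.

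Expand $g-g_-$ in B splines of order $p'$ on the convex hull of $B_-\cup B_+$, giving each endpoint multiplicity $p'$. There are at most $2p'$ B splines. The first $p'$ have $B_-$ in their support and the last $p'$ have $B_+$ in their support. Hence every support contains one of the two intervals.

By the de Boor–Fix formula (de Boor 2001, Chapter IX), the coefficient of a B spline with knots $s_0\le\dots\le s_{p'}$ is

$$\sum_{l<p'}(-1)^{p'-1-l}\psi^{(p'-1-l)}(x)\,(g-g_-)^{(l)}(x),\qquad \psi(x)=\frac{\prod_{j=1}^{p'-1}(s_j-x)}{(p'-1)!},$$

for any $x\in(s_0,s_{p'})$ that is not a knot. Choose $x$ in $B_-$ or $B_+$. As $|\psi^{(p'-1-l)}(x)|\le C|H|^l$, every coefficient is bounded by $C\omega$. The B splines are nonnegative and sum to one, so $|g-g_-|\le C\omega$ on $H$. Adding $g_--P$ completes the proof. ■

Now let $g$ be as in Theorem 2.2. Let $u$ be a piecewise polynomial of degree less than $p$ with $\tilde k<n$ breakpoints, which together with $0$ and $n$ serve as anchors.

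Call a cell *crowded* if the knots of $g$ in $5I$ have total multiplicity above the order of $g$. Call it *bad* if it is anchored or crowded, and *good* otherwise. The parent of a bad cell is bad.

For an integer $D\ge1$, let $T$ consist of $T_0$ and all cells that contain a knot of $g$ and have a bad $D$th ancestor. A missing ancestor is read as the root. Then $T$ is a subtree.

**LEMMA A4** *Let $h=Q(g-u)$.*

*(a) The forest $T\setminus T_0$ has at most $k$ leaves, and $|T|\le C\{\varphi(k+1)+\varphi(\tilde k+1)\}$.*

*(b) With expectation over the shift $U$, $(\log2)E|T\setminus T_0|\le V(g)+CkD$.*

*(c) $\|h-h_T\|^2\le C2^{-D}\|h\|^2$.*

*(d) There is $S\subset T$ with $|S|\le C(k+\tilde k)D$ and $\|h-h_S\|^2\le C2^{-D}\|h\|^2$.*

*Proof* (a) The leaves are disjoint and each contains a knot. At height $j$, the tree has at most $\min\{6(\tilde k+2)+k,\,2^{J+1-j}\}$ cells. Sum over $j$.

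(b) For each knot, at most $D$ good cells containing it belong to $T$. It remains to count the crowded cells that contain a knot. Let $X_j$ be their number at height $j\le J$. The root is anchored and need not be counted.

Take $s\in[5\cdot2^j,10\cdot2^j]$. Each counted cell contains a knot of a heavy cluster at scale $s$. Two consecutive knots at distance $d$ fall in different cells of height $j$ with probability at most $d2^{-j}$. Hence

$$EX_j\le\nu_g(s)+\sum_{\text{gaps }d\le10\cdot2^j}d\,2^{-j}.$$

Integrate against $ds/s$ over this range of $s$, which has mass $\log2$, and sum over $j$. The first terms give at most $\int_1^{20n}\nu_g(s)\,ds/s\le V(g)+k\log20$. Each gap contributes at most $20$ to the second terms.

(c) The vector $h$ is orthogonal to $\mathcal P_{\rm root}$, so $h=\sum_Ih_I$. On $(0,n]$ it equals $g-u$ minus a polynomial.

Suppose $I\notin T$ and $h_I\ne0$. Then $I$ contains a knot of $g$ and lies $l\ge D$ levels below a maximal good cell $H$. The interval $5H$ contains a knot and no anchor. Thus $5H\subset(0,n)$, and $u$ is a single polynomial on it. Lemma A3 gives

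$$\|h_I\|^2\le\|h\|_I^2\le C2^{-l}\|h\|_{3H}^2 .$$

At each level, at most $p$ cells below $H$ contain a knot. Consequently

$$\|h-h_T\|^2\le C2^{-D}\sum_H\|h\|_{3H}^2 .$$

The intervals $3H$ have bounded overlap. Indeed, suppose that $H$ and $H'$ are maximal good cells, that $3H$ meets $3H'$, and that $|H'|\le|H|/16$. The fivefold enlargement of the parent of $H'$ then lies in $5H$. That parent is therefore good, which contradicts maximality. So the cells whose triples contain a given point have comparable lengths, and their number is bounded.

(d) If $k+\tilde k=0$, then $h=0$ and $S=\emptyset$ suffices. Otherwise write $h=\sum_Bh^B$, where $h^B=h1_B$ and $B$ runs over the $K\le2(k+\tilde k)$ blocks into which the knots and anchors cut $\{1,\dots,n\}$.

Say that $I$ *straddles* $B$ if it contains integers both inside and outside $B$. At most two cells of each height straddle $B$, and $(h^B)_I=0$ for all other cells. Moreover,

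$$\|(h^B)_I\|^2\le C\min\Big(\frac{|I|}{|B|},\frac{|B|}{|I|}\Big)\|h^B\|^2 . \tag{9}$$

For the first ratio, apply (8) to $h^B$. For the second, note that by (8) the unit vectors of $W_I$ have squared entries at most $C/|I|$.

We now use a standard device of nonlinear approximation (DeVore 1998). Put $\alpha=1/D$. Subadditivity of $x^\alpha$, inequality (9) and Hölder's inequality give

$$\Sigma:=\sum_I\|h_I\|^\alpha\le C_0D\sum_B\|h^B\|^\alpha\le C_0DK^{1-\alpha/2}\|h\|^\alpha ,$$

with $C_0\ge1$. Keep the $M=\lceil2C_0DK\rceil$ cells with the largest $\|h_I\|$, or all cells if there are fewer. Every other cell has $\|h_I\|^\alpha\le\Sigma/M$. The squared norms of these other components therefore sum to at most

$$M(\Sigma/M)^{2/\alpha}\le M4^{-D}K^{-1}\|h\|^2\le C2^{-D}\|h\|^2 .$$

Let $S$ consist of the kept cells that lie in $T$, and apply (c). ■

### A.3. Proof of Theorem 2.2

Condition on $Y'$ and $U$. Apply Lemma A4 with $u=\tilde m$ and $D=\lceil5\log_2(1/\delta)\rceil$.

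The forest $T\setminus T_0$ has at most $k$ leaves, hence at most $k$ roots and at most $k$ cells with two children. In the prior probability $\pi$ of the pair $(T,S)$, each of these contributes a factor of at least $\delta$, and so does each active cell. Each cell of the forest with one child contributes $\frac12(1-2\delta)$. There are at most $3|T|$ other factors, all equal to $1-\delta$. Therefore

$$\log(1/\pi)\le|T\setminus T_0|\log2+(3k+|S|)\log(1/\delta)+C\delta|T| .$$

Write $h=Q(g-\tilde m)$ and $h^*=Q(m-\tilde m)$. Since $\|h^*-h\|^2\le e_g$, Lemma A4(d) gives

$$\|h^*-h_S\|^2\le(1+\delta)e_g+2\delta^{-1}\|h-h_S\|^2\le(1+\delta)e_g+C\delta^3\|h\|^2 .$$

Apply Lemma A1 with mean $h^*$, $v=h_S$ and $\tau^2=\delta^{-3}$. The conditional risk of $\hat\theta$ is at most

$$(1+\delta)e_g+C\delta^3\|h\|^2+2(1+\delta^2)|T\setminus T_0|\log2+C(k+\tilde k)\log^2(1/\delta)+C\delta|T| .$$

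Take expectations over $U$ by Lemma A4(a) and (b), and over $Y'$ by Lemma A2. Since $n^{-1}\le\delta^2$ and $\delta^2\log^2(1/\delta)\le C\delta$, we obtain

$$E\|Q(\hat m_\delta-m)\|^2\le E\|\hat\theta-h^*\|^2\le(1+C\delta)\{e_g+2V(g)\}+C\{k\log^2(1/\delta)+\delta\varphi(k+1)\}. \tag{10}$$

The orthogonal component $(\mathrm{Id}-Q)(Y-m)$ of the error has expected squared norm $p$. ■

## Appendix 2

### B.1. Preliminaries

Write $\lambda=\log\log n$. The first lemma is the classical lower bound for sparse vectors (compare Donoho et al. 1992).

**LEMMA B1** *Take $b$ groups of $M$ vectors, all orthonormal. Choose one vector uniformly and independently from each group, and let $m$ be $a$ times their sum, where $a^2=2(1-\eta)\log M$ and $\eta\in(0,1)$ is fixed. As $M\to\infty$, the Bayes risk is at least $\{1-o(1)\}ba^2$, uniformly in $b$.*

*Proof* The groups are independent. In one group, let $Z_1$ be the noise in the chosen direction and $Z_2,\dots,Z_M$ the noise in the others. The posterior probability $w$ of the chosen vector satisfies

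$$w\le\exp\{a(a+Z_1-\max_{j\ge2}Z_j)\}.$$

This tends to zero in probability, because the maximum is $\{1+o_p(1)\}(2\log M)^{1/2}$. The loss of the posterior mean in the chosen direction is $a^2(1-w)^2$. ■

**LEMMA B2** *Let $b=\lfloor k/q\rfloor\ge1$, and let $w\ge2$ be integers with $n/(bw)\to\infty$. The minimax risk over the members of $\mathcal G(p,r,k)$ whose knots are at least $w$ design steps apart is at least $\{2-o(1)\}b\log\{n/(bw)\}$.*

*Proof* Form $b$ groups of $M=\lfloor n/(bqw)\rfloor$ disjoint slots $(c,c+qw]$ with integer endpoints. Since $(q-1)r<p+1\le qr$, each slot carries a B spline of order $p$ with the distinct knots $c+1,c+1+w,\dots,c+1+(q-1)w$, each of multiplicity at most $r$. This B spline is nonzero at $c+2$. After normalisation these vectors are orthonormal. Apply Lemma B1 and let $\eta\downarrow0$. ■

### B.2. Proofs of Theorem 2.1 and Corollary 2.3

*Proof of Theorem 2.1 for $k\ge q$* Here $k/(2q)\le b\le k$. Lemma B2 with $w=2$ gives the lower bound. For fixed $\delta$, inequalities (4) and (5) bound the maximal risk by $\{2+C\delta+o(1)\}b\log(n/k)$. Let $\delta\downarrow0$. ■

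*Proof of Corollary 2.3* The upper bound follows from (6). For the lower bound, take $w=\lceil(n/b)e^{2-v/b}\rceil$ in Lemma B2. The conditions on $v$ give $w\ge2$ and $\log\{n/(bw)\}=v/b-O(1)\to\infty$. By (4), the splines concerned have $V(g)\le v$ for large $n$. ■

*Proof of Theorem 2.1 for $k<q$* We may take $k$ fixed.

*Lower bound.* Put $M=\lfloor(\log n-1)/(k\lambda^2)\rfloor$, so that $\log M\sim\lambda$, and put $t_j=e^{j\lambda^2}$. For $1\le j\le kM$, let $u_j$ be the unit vector proportional to $(t_j-x)^{p-1}1\{x\le t_j\}$. It is a spline with one simple knot.

By (8), its squared norm on $\{x\le t_{j-1}\}$ is at most $Ce^{-\lambda^2}$. Deleting this part and renormalising gives orthonormal vectors $u_j'$. Apply Lemma B1 to $k$ groups of the $u'_j$.

Replacing each $u_j'$ by $u_j$ gives a prior on $\mathcal G(p,r,k)$ and moves each mean vector by $o(1)$. The laws of the data then change by $o(1)$ in total variation. Estimators may be confined to the ball of radius $ka=O(\lambda^{1/2})$, so the Bayes risk changes by $o(\lambda)$. Letting $\eta\downarrow0$ gives the bound $\{2-o(1)\}k\lambda$.

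*Upper bound.* Let $m=g\in\mathcal G(p,r,k)$. Then $V(g)=0$ and no cell is crowded. Split the sample as in Step 1, with a fixed $\eta$ in place of $\delta$. Apply (6) to $Y'$, and let $u$ be a member of $\mathcal G(p,r,k)$ whose distance from the resulting estimate is within one of the smallest. Then $E\|g-u\|^2\le C_\eta\lambda^2$.

Use the knots of $u$, with $0$ and $n$, as anchors. Take $U=0$, $D=\lceil4\log_2\lambda\rceil$ and $h=Q(g-u)$. With the tree $T$ and the blocks $B$ of Lemma A4, let $S(g)$ be the set of cells $I\in T$ that straddle a block $B$ with $2^{-D}\le|I|/|B|\le2^D$. The number of blocks is bounded, so Lemma A4(c) and (9) give

$$|S(g)|\le CD,\qquad\|h-h_{S(g)}\|^2\le C\lambda^{-4}\|h\|^2 .$$

We count the possible sets $S(g)$ for given $u$. Let $d(x)$ be the distance from $x$ to a nearest anchor $\bar x$. Take $I\in S(g)$ and its block $B$, which consists of the integers in $(x,x']$ for two consecutive knots or anchors $x,x'$.

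Since $I\in T$, every point of $I$ is within $5\cdot2^D|I|$ of one anchor. Also $B$ meets $I$, and $x'-x\le2^{D+1}|I|$. Hence the four numbers

$$1,\qquad d(x),\qquad d(x'),\qquad|\bar x-\bar x'|$$

are all at most $16\cdot2^D|I|$. Their sum is at least $|B|\ge2^{-D}|I|$. So $|I|$ is within a factor $16\cdot2^D$ of the largest of them.

The distances between anchors are given. The integers $\lfloor\log_2\max\{1,d(t)\}\rfloor$, for $t$ running over the knots of $g$, can be chosen in at most $(C\log n)^k$ ways. Once they are chosen, $I$ has at most $CD$ possible heights, and at most $C2^D$ possible positions at each height. The family $\mathcal S$ of all sets $S(g)$ therefore satisfies

$$\log|\mathcal S|\le k\lambda+CD^2 .$$

Carry out Step 5 with $u$ in place of $\tilde m$, a uniform choice of $S\in\mathcal S$, and $\tau^2=\lambda^4$. By Lemma A1, the risk is at most

$$p+C\lambda^{-4}E\|h\|^2+(1+\eta^2)(2k\lambda+CD^2).$$

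Since $D^2=o(\lambda)$ and $\eta$ is arbitrary, the result follows. ■

### B.3. Proof of Theorem 2.4

Here constants may depend on $L$. Put $N=n^{1/(2p+1)}$. We use the results of Pinsker (1980), Nussbaum (1985) and Speckman (1985) in the following form.

- There are priors on $\mathcal W$ with Bayes risk $R_n^0+o(N)$.
- There is a symmetric matrix $A$, with eigenvalues in $[0,1]$, such that $AY$ has maximal risk $R_n^0+o(N)$ over $\mathcal W$.

Cut the design into $K$ nearly equal blocks, and let $P_K$ project on the vectors that are polynomial of degree less than $p$ on each block. Taylor's formula gives

$$\sup_{m_0\in\mathcal W}\|m_0-P_Km_0\|^2\le CnK^{-2p}. \tag{11}$$

Fix $K=\lceil\lambda N\rceil$ and write $P=P_K$. The bound (11) is then $o(N)$. Write $m=m_0+g$.

*Lower bound.* For $k=1$ there is nothing more to prove, since $\log n=o(N)$. Otherwise, draw $m_0$ from the above prior. Independently draw the step function $g$ from the prior in Lemma B2, with order one, $b=\lfloor k/2\rfloor$ and $w=2$.

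The Bayes risk is the sum of the Bayes risks for $Pm$ and for $(\mathrm{Id}-P)m$. Revealing $g$ and using (11) shows that the first is at least $R_n^0-o(N)$.

Revealing $m_0$ shows that the second is at least the Bayes risk for $g$ minus that for $Pg$. The latter is at most the total prior variance of $Pg$. By (8) and the independence of the groups, this is at most $Cba^2K/n=o(ba^2)$. By Lemma B1, after letting $\eta\downarrow0$, the minimax risk is at least

$$R_n^0+\{1-o(1)\}k\log(n/k)-o(N).$$

For the upper bound, let $g\in\mathcal G(p,p,k)$. By passing to subsequences it suffices to treat two cases.

*Upper bound for $k\ge N/\lambda$.* Here $k\log(n/k)\ge cN(\log n)/\lambda$ for some $c>0$. Approximate $m_0$ on $\lceil k/\lambda\rceil$ blocks. By (11), the squared error is at most $CN\lambda^{4p}=o\{k\log(n/k)\}$. Adding $g$ gives a spline with at most $k\{1+o(1)\}$ knots of multiplicity $p$. Inequalities (4) and (5) give the risk bound $\{1+C\delta+o(1)\}k\log(n/k)$ for every fixed $\delta$.

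*Upper bound for $k<N/\lambda$.* We estimate $(\mathrm{Id}-P)m$ and $Pm$ separately.

Apply the estimator of Section 3 within each of the $K$ blocks, with $\delta=(\log n)^{-2}$, and keep its component orthogonal to the polynomials. Compare with $Pm_0+g$. On a block with $n_c$ points and $k_c$ knots,

$$2V\le k_c\log n_c\le k_c\log(n/k).$$

Summing (10) over the blocks bounds the risk for $(\mathrm{Id}-P)m$ by

$$\{1+o(1)\}\{o(N)+k\log(n/k)\}+C\Big(k\lambda^2+\frac{k+K}{\log n}\Big)=\{1+o(1)\}k\log(n/k)+o(N).$$

For $Pm$, fix $\eta>0$ and split $Y$ into independent copies with noise variances $1+\eta$ and $1+\eta^{-1}$. Project the first copy by $P$ and add simulated noise on the complement. This gives $Y^*=Pm+z$, where $z$ has law $N\{0,(1+\eta)\mathrm{Id}\}$.

For a set $\mathcal B$ of at most $k$ blocks, let $E_{\mathcal B}$ be the space of piecewise polynomials of degree less than $p$ that break only at the ends of those blocks. Its dimension is at most $p(2k+1)$. Let $H_{\mathcal B}$ project on $(\mathrm{Id}-A)E_{\mathcal B}$, and put

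$$\hat\mu_{\mathcal B}=AY^*+H_{\mathcal B}(\mathrm{Id}-A)Y^* .$$

If $\mathcal B$ consists of the blocks containing the knots of $g$, then $Pg\in E_{\mathcal B}$ and

$$\hat\mu_{\mathcal B}-Pm=(\mathrm{Id}-H_{\mathcal B})\{Az-(\mathrm{Id}-A)Pm_0\}+H_{\mathcal B}z .$$

By (11) and $k=o(N)$, this has expected squared norm at most $(1+\eta)R_n^0+o(N)$.

Now apply Lemma A1 to the projection of the second copy by $P$, with the uniform prior on the points $P\hat\mu_{\mathcal B}$. This adds at most $2(1+\eta^{-1})k\log(eK/k)=o(N)$ to the risk. The errors for $Pm$ and $(\mathrm{Id}-P)m$ are orthogonal, so their risks add. Let $\eta\downarrow0$. ■

### B.4. Proof of Theorem 2.5

We may assume $\eta<1$. Put $\Lambda=\log n$, $\ell=\lfloor n/(k+1)\rfloor$ and $a^2=(2-\eta/2)\Lambda$. Let $m$ take the values $\pm a\ell^{-1/2}$ alternately on $k$ consecutive plateaus of length $\ell$, and the value zero afterwards. It has $k$ jumps, and $\|m\|^2=ka^2$.

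For a block $B$, put

$$\mu_B=|B|^{-1/2}\sum_{i\in B}m(i),\qquad z_B=|B|^{-1/2}\sum_{i\in B}\varepsilon_i .$$

Because the signs alternate, $\mu_B^2\le a^2\min(1,|B|/\ell)$. By Dümbgen and Spokoiny (2001, Theorem 2.1),

$$\max_B\big[|z_B|-\{2\log(en/|B|)\}^{1/2}\big]_+=O_p(1).$$

Thus, with probability tending to one, all blocks with $|B|>\ell/\Lambda$ have $z_B^2=o(\Lambda)$. All other blocks have $\mu_B^2\le2$ and $z_B^2\le\{2+o(1)\}\Lambda$. In both cases, uniformly in $B$,

$$|\mu_Bz_B|=o(\Lambda),\qquad\frac{\mu_B^2}{a^2}+\frac{z_B^2}{2\Lambda}\le1+o(1). \tag{12}$$

Mark five disjoint windows of $\lfloor\ell/\Lambda\rfloor=n^{1-o(1)}$ points in each plateau, one of them at its right end. For fixed $\eta'\in(0,1)$, a window has no $\varepsilon_i^2\ge(2-\eta')\Lambda$ with probability at most $\exp(-n^{\eta'/2-o(1)})$. Hence, with probability tending to one, every window contains a *peak*, meaning a point with $\varepsilon_i^2\ge\{2-o(1)\}\Lambda$. We work on these events.

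Consider the partition that defines $\hat g_j$, and put

$$x=\sum_B\mu_B^2/a^2,\qquad y=\sum_Bz_B^2/(2\Lambda).$$

Then $x\le k$, and

$$\|\hat g_j-m\|^2=(k-x)a^2+2\Lambda y. \tag{13}$$

For $j\le10k$, (12) gives

$$x+y\le j+o(k),\qquad\|\hat g_j\|^2=a^2x+2\Lambda y+o(k\Lambda). \tag{14}$$

The least squares partition maximises the norm of the fitted vector, so $\|\hat g_j\|$ is nondecreasing in $j$.

Let $j\le2k$. Isolate a peak in the last window of each of the first $\lfloor j/2\rfloor$ plateaus. This uses at most $j$ jumps. The block preceding each isolated peak differs from a plateau in at most $2\ell/\Lambda$ points, so it has $\mu_B^2=\{1-o(1)\}a^2$. Comparison with this partition gives

$$\|\hat g_j\|^2\ge\tfrac j2(a^2+2\Lambda)-o(k\Lambda). \tag{15}$$

Combining (14) and (15) yields $(2\Lambda-a^2)(y-j/2)\ge-o(k\Lambda)$. Hence $y\ge j/2-o(k)$ and $x\le j/2+o(k)$. By (13), the loss is at least $ka^2-o(k\Lambda)$.

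Let $2k<j\le10k$. Inequality (15) at $2k$, together with (14) and $x\le k$, gives $y\ge k-o(k)$. The loss is at least $2k\Lambda-o(k\Lambda)$.

Let $j>10k$. Isolating $5k$ peaks gives $\|\hat g_j\|^2\ge\{10-o(1)\}k\Lambda$. Therefore, for large $n$,

$$\|\hat g_j-m\|\ge\{\sqrt{10}-\sqrt2-o(1)\}(k\Lambda)^{1/2}>(2k\Lambda)^{1/2}.$$

All these bounds are uniform in $j$. ■

### B.5. Proof of Proposition 2.6

Here constants may depend on the density bounds. Extend the ordered design by $x_i=i/n$ for $i\le0$ and $i>n$. Apply Chernoff's inequality on a grid of intervals. With probability tending to one, every interval of length $s\ge C(\log n)/n$ then contains between $ns/C$ and $Cns$ design points. Fix such a design.

Build the tree on the indices, with all polynomials taken in the variable $x$. Transfer the knots to the index scale by the piecewise linear map sending $x_i$ to $i$. Knots at or beyond $x_n$ may be deleted, and this does not increase $V$.

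For a block of more than a sufficiently large multiple of $\log n$ points, the $2p$ runs in the proof of (8) have comparable lengths on the $x$ axis. Both bounds in (8) then hold as before. For a shorter block, the first bound is trivial with $C\log n$ in place of $C$. The same is true of Lemma A3 for cells of size $O(\log n)$.

It follows that Lemma A3, inequality (9) and the error bounds in Lemma A4(c) and (d) hold with one extra factor $\log n\le\delta^{-1}$. The choice of $D$ in Section A.3 absorbs this factor. Lemmas A1 and A2 do not use the spacing of the design.

It remains to compare the two versions of $V$. Let a gap have length $d$ on the $x$ axis and length $d'$ on the index scale. Then $\max(1,nd)$ and $\max(1,d')$ are within a factor $C\log n$ of each other. The two clusterings therefore treat this gap differently only on a set of scales of logarithmic measure $O(\lambda)$. Changing the status of one gap changes the number of heavy clusters by at most one. Thus $V$ increases by at most $Ck\lambda$, which is absorbed by the term $Ck\log^2(1/\delta)$. This proves (i).

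The upper bound in (ii) follows from (i) and (4) with $\delta=1/\log n$. The lower bound follows from the proof of Lemma B2 with $w=2$, placing the knots at the design points with the indices used there. ■
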